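\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\vote}{vote}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\sign}{sign}

\title{Learning Functions from Entangled Single Samples\\ via Trimmed Voting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study regression when each label comes from its own unknown noise distribution and the learner is never told which labels are precise. Near-optimal rates in this setting are known for a mean and for linear models with well-behaved random covariates. We treat arbitrary function classes, with covariates and symmetric unimodal noise chosen sequentially by an adversary. A voting rule with trimmed residuals bounds the number of inaccurate predictions on precise rounds in terms of the metric entropy at two resolutions. For functions of smoothness $s$ in dimension $d\ne s$, we prove a lower bound that matches up to constants at every noise level. The resulting minimax rate has a phase transition at $s=d$. With nearly exact precise labels, the optimal number of mistakes at a fixed accuracy grows like $n^{1/4}$ for $s<d$ and like $n^{d/(2s+2d)}$ for $s>d$. We also obtain the minimax rate of nonparametric regression in the subset-of-signals model, and an efficient one-pass algorithm for linear models with adversarial covariates and Gaussian noise.
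\end{abstract}

\section{INTRODUCTION}

Entangled single-sample distributions model data of uneven and unknown quality. All observations concern one target, but each has its own noise distribution, which is sampled only once. \citet{YL20} analyzed iterative trimming in this model for a mean and for a linear regression. The question behind their work is how much of the accuracy of the good samples can be recovered when nobody says which samples are good.

For those two targets much is now known. If $m$ of $n$ univariate Gaussians have variance at most one, their common mean can be estimated with error about $(n/m^4)^{1/6}$ when $m\ge n^{1/4}$, and about $(n/m^4)^{1/2}$ when $\log n\lesssim m\le n^{1/4}$. Both rates are optimal up to logarithms \citep{LY20,CV24}. \citet{CS26} extended the first rate to linear regression with i.i.d.\ sub-Gaussian covariates independent of the noise.

This paper answers the question when the target is a function. We use a sequential protocol, so no assumption on the design is needed, and the quality of a label may depend on its covariate and on the past. We count the rounds whose noise level is at most $\sigma$ and whose prediction is off by more than $\gamma$. Our results are as follows.

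\paragraph{Arbitrary classes.} Let $D$ be the metric entropy of the class at a resolution of order $\gamma$, and let $D'$ be its entropy at any finer resolution $\delta$. Theorem~\ref{thm:general} bounds the count by a constant times
\[
\max\Big\{1,\frac{\sigma}{\gamma}\Big\}\Big(D'+\sqrt{D'}\,(nD)^{1/4}\sqrt{\frac{\sigma+\delta}{\gamma}}\Big).
\]
For a finite class this has both of the regimes above, with no logarithmic loss in $n$.

\paragraph{Smooth classes.} Theorem~\ref{thm:smooth} shows that the bound is optimal up to constants for H\"older--Zygmund classes with $s\ne d$, for every $\sigma$. There are four regimes, and the second resolution is needed in two of them. If $s<d$, making the good labels more precise than the desired accuracy does not improve the rate, even if they become exact. If $s>d$, it improves the rate polynomially. Corollary~\ref{cor:sos} translates this into the minimax estimation error in the subset-of-signals model.

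\paragraph{Linear classes.} The general algorithm enumerates a net. For linear functions, Gaussian noise and $\gamma\le\sigma$, Theorem~\ref{thm:linear} attains a bound of the same form with $O(d^2)$ operations per round.

\medskip
The upper bound rests on a dichotomy. If the noisy labels often fall near the truth, an ordinary majority vote makes progress. If they rarely do, a vote that discards large residuals has small variance, and the precise labels decide it. The first vote needs only a coarse description of the target. The second gains from a fine one, and we let each vote pay only for its own resolution. The lower bound hides the precise labels on a random function that fluctuates at all scales. Whether this succeeds depends on the integrability of $\|x\|^{-s}$ near the origin of $\R^d$, which explains the transition at $s=d$.

\section{RELATED WORK}

\noindent{\bf Entangled distributions.}
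The model goes back to \citet{CDKL14}. Symmetric unimodal noise, which we also assume, was studied by \citet{PJL19} and \citet{DLLZ23}. \citet{YL20} require only two moments, but their error bound does not vanish with $n$. \citet{LY20} introduced the subset-of-signals model. Our lower bound uses the two-variance mixtures of that paper and of \citet{CDKL14}. The dichotomy described above, and the comparison of counts in mirrored windows, come from the balance test of \citet{CV24}. Later work treats multivariate means \citep{DKLP25} and empirical Bayes estimators \citep{HSS26}. The closest regression result is that of \citet{CS26}, discussed in Remark~\ref{rem:cs}. All these papers estimate a finite-dimensional parameter from a batch of data.

\noindent{\bf Testing and online learning.}
Estimation through pairwise tests is due to \citet{LC73} and \citet{B83}. \citet{WGS23} use pairwise tests for online classification with noisy labels. Our multiplicative update has the form of the Prod rule of \citet{CMS07}. The use of different learning rates at different resolutions follows online chaining \citep{GG15}. Our linear algorithm is a relative of the online Newton step \citep{HAK07}.

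\noindent{\bf Curves hidden in clutter.}
Nearly exact labels among very noisy ones resemble points on a curve among random points. The exponent in our last regime is related to the connect-the-dots exponent of \citet{ADHT05}. Bounding a second moment through the overlap of two random paths appears in \citet{ACHZ08}. We control the overlap by the local nondeterminism method of \citet{Ber73}.

\section{GENERAL FUNCTION CLASSES}\label{sec:general}

Let $\F$ be a known class of real functions on an arbitrary set, and let $f^\star\in\F$ be unknown. In round $i=1,\dots,n$, an adversary chooses a covariate $x_i$ and a density $\varphi_i$, possibly at random and depending on the past. The learner sees $x_i$, predicts $\hat y_i$, and then sees
\[
y_i=f^\star(x_i)+\epsilon_i,\qquad \epsilon_i\sim\varphi_i .
\]
The density $\varphi_i$ is never revealed.

\begin{assumption}\label{a:uni}
Each $\varphi_i$ is symmetric about zero and nonincreasing on $(0,\infty)$.
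\end{assumption}

No moments are required. For $\sigma>0$, call round $i$ \emph{$\sigma$-clean} if $\int_{-\sigma}^{\sigma}\varphi_i\ge1/2$. This holds for $\mathcal N(0,\sigma_i^2)$ noise with $\sigma_i\le\sigma$. Our goal is to control
\[
N(\gamma,\sigma)=\#\{i\le n:\ \text{round $i$ is $\sigma$-clean and }|\hat y_i-f^\star(x_i)|>\gamma\}.
\]

\paragraph{Notations} $\E_i$ is expectation over $\epsilon_i$, given everything that precedes it. $\mathcal H(\delta)$ is the logarithm of the smallest size of a subset of $\F$ that is a $\delta$-net in the supremum norm. The letters $c,C$ and the symbols $\lesssim,\asymp$ involve positive constants. These depend on $s,d$ in Section~\ref{sec:smooth} and are absolute elsewhere.

\subsection{Trimmed Voting Algorithm}

Given two predictions $t,t'$, the label $y$ votes for the closer one. It abstains if both residuals are at least $w$:
\[
\vote_w(t,t';y)=\sign\big(\min\{|y-t'|,w\}-\min\{|y-t|,w\}\big).
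\]
This is antisymmetric in $(t,t')$. The choice $w=\infty$ gives the untrimmed vote.

Fix $\gamma,\sigma>0$ and put $\rho=\gamma/8$. Choose $\delta\in[0,\rho]$ and numbers $1\le D\le D'$ with $D\ge\mathcal H(\rho)$ and $D'\ge\mathcal H(\delta)$. We may assume $D\le n$, since our bound is otherwise trivial. Let $\mathcal B$ and $\mathcal G$ be smallest nets of radii $\rho$ and $\delta$. Assign each $g\in\mathcal G$ to a center $b(g)\in\mathcal B$ within distance $\rho$, and discard unused centers. The functions assigned to a center form its \emph{cell}. For a small absolute constant $c_0\le1/4$, set
\[
v=4\sigma+\delta,\qquad \kappa=\frac{D}{D'},\qquad \varepsilon=\frac14\sqrt{\frac Dn},\qquad
\eta=c_0\min\Big\{1,\sqrt{\frac{\varepsilon\rho}{\kappa v}}\Big\}.
\]
Write $b\perp_i b'$ if $|b(x_i)-b'(x_i)|>6\rho$. Algorithm~\ref{alg:vote} compares two functions only when their centers are separated in this sense.

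\begin{algorithm}[h]
\caption{Trimmed Voting}\label{alg:vote}
\begin{algorithmic}[1]
\STATE Let $\pi$ be uniform on $\mathcal B$, and let $\pi(\cdot\mid b)$ be uniform on the cell of $b$.
\FOR{$i=1,\dots,n$}
\STATE Predict a median $\hat y_i$ of $b(x_i)$ under $b\sim\pi$, and observe $y_i$.
\STATE Averaging over $b'\sim\pi$ and $g'\sim\pi(\cdot\mid b')$, compute
\begin{align*}
A(b)&=\E_{b'}\big[\one\{b\perp_i b'\}\vote_\infty(b(x_i),b'(x_i);y_i)\big],\\
T(g)&=\E_{b',g'}\big[\one\{b(g)\perp_i b'\}\vote_{2v}(g(x_i),g'(x_i);y_i)\big],\qquad
\bar T(b)=\textstyle\sum_g\pi(g\mid b)T(g).
\end{align*}
\STATE $\pi(b)\leftarrow\pi(b)\,\big(1+\varepsilon A(b)+\kappa\eta\bar T(b)\big)$
\STATE $\pi(g\mid b)\leftarrow\pi(g\mid b)\,\big(1+\eta T(g)-\eta\bar T(b)\big)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

All multipliers lie in $[1/2,3/2]$. By antisymmetry, $A$ and $\bar T$ have mean zero under $\pi$ for every value of $y_i$. Hence the weights remain probability distributions. It therefore suffices to follow the weight of one good approximation of $f^\star$.

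\subsection{Theoretical Guarantees}

The first lemma bounds the second moment of the trimmed vote by the drifts of the two votes. For a density $\varphi$ satisfying Assumption~\ref{a:uni}, define
\[
p=\int_{-\rho}^{\rho}\varphi,\qquad \mu=\int_0^v\big(\varphi(z)-\varphi(z+\rho)\big)\,dz\ \ge0 .
\]

\begin{lemma}\label{lem:vote}
Let $y\sim\varphi$.
\begin{enumerate}
\item[(a)] If $t<t'$ and $(t+t')/2\ge\rho$, then $\E\vote_\infty(t,t';y)\ge p$. If also $|t|\le v$, then $\E\vote_{2v}(t,t';y)\ge\mu$.
\item[(b)] For all $t,t'$, we have $\E\vote_{2v}(t,t';y)^2\le8\mu+4vp/\rho$.
\item[(c)] If $\int_{-\sigma}^\sigma\varphi\ge1/2$, then $\mu\ge\frac18\min\{1,\rho/\sigma\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $u=(t+t')/2$. The untrimmed vote has mean $\Prob(|y|\le u)\ge p$. The trimmed vote is $1$ on $Z=\{z<u:|z-t|<2v\}$, is $-1$ on the mirror image $2u-Z$, and is zero elsewhere. Its mean is $\int_Z(\varphi(z)-\varphi(2u-z))\,dz$. The integrand is nonnegative because $|z|\le2u-z$ on $Z$. Since $Z\supseteq(-v,0)$ and $2u\ge\rho$, the mean is at least $\mu$.

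(b) Among intervals of a given length, the centered one has the largest probability. Thus the second moment is at most
\[
2\,\Prob(|y|\le2v)\le8\int_0^v\varphi\le8\mu+8v\varphi(\rho)\le8\mu+4vp/\rho .
\]

(c) The expression $\mu=\int_0^v\varphi+\int_0^\rho\varphi-\int_0^{v+\rho}\varphi$ is symmetric in $v$ and $\rho$. So $\mu=\int_0^\rho(\varphi(z)-\varphi(z+v))\,dz$. Restrict this integral to $[0,\min\{\rho,\sigma\}]$. The average of $\varphi$ there is at least $1/(4\sigma)$, while $\varphi(z+v)\le1/(2v)\le1/(8\sigma)$.
\end{proof}

Fix $g^\star\in\mathcal G$ within $\delta$ of $f^\star$, and let $b^\star=b(g^\star)$. With $\pi_i$ denoting the weights at the start of round $i$, put
\[
W_i=\pi_i(b^\star)\,\pi_i(g^\star\mid b^\star)^{\kappa},\qquad \omega_i=\pi_i\{b:b\perp_i b^\star\}.
\]
Let $p_i,\mu_i$ be the values of $p,\mu$ for $\varphi_i$. The next lemma measures the progress in one round.

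\begin{lemma}\label{lem:step}
Under Assumption~\ref{a:uni}, $\ \E_i[W_i/W_{i+1}]\le\exp\big(C\varepsilon^2-\kappa\eta\,\omega_i\mu_i/2\big)$.
\end{lemma}

\begin{proof}
Abbreviate $A=A(b^\star)$, $T=T(g^\star)$ and $\bar T=\bar T(b^\star)$. Identify functions with their values at $x_i$, and translate so that $f^\star=0$. Then $|g^\star|\le\delta\le\min\{\rho,v\}$ and $|b^\star|\le2\rho$.

Suppose $b'\perp_i b^\star$. By symmetry we may take $b'>b^\star+6\rho$. Every $g'$ in the cell of $b'$ then satisfies $g'>g^\star+4\rho$. Both midpoints $(b^\star+b')/2$ and $(g^\star+g')/2$ are therefore at least $\rho$. Lemma~\ref{lem:vote}(a,b) and Jensen's inequality give
\[
\E_iA\ge\omega_ip_i,\qquad \E_iT\ge\omega_i\mu_i,\qquad
\max\{\E_iT^2,\E_i\bar T^2\}\le\omega_i(8\mu_i+4vp_i/\rho).
\]
Let $U=\varepsilon A+\kappa\eta\bar T$ and $V=\eta(T-\bar T)$. Since $|U|,|V|\le1/2$ and $\kappa\le1$, Taylor's theorem gives
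\[
W_i/W_{i+1}=(1+U)^{-1}(1+V)^{-\kappa}\le1-U-\kappa V+C(U^2+\kappa V^2).
\]
Here $U+\kappa V=\varepsilon A+\kappa\eta T$ and $U^2+\kappa V^2\le2\varepsilon^2+4\kappa\eta^2(T^2+\bar T^2)$. Hence
\[
\E_i[W_i/W_{i+1}]\le1+C\varepsilon^2-\omega_ip_i\big(\varepsilon-C\kappa\eta^2v/\rho\big)-\kappa\eta\,\omega_i\mu_i(1-C\eta).
\]
For small $c_0$, the first bracket is nonnegative and the second is at least $1/2$.
\end{proof}

\begin{theorem}\label{thm:general}
Under Assumption~\ref{a:uni}, for every $f^\star\in\F$ and every adversary, Algorithm~\ref{alg:vote} satisfies
\begin{equation}\label{eq:general}
N(\gamma,\sigma)\le C\max\Big\{1,\frac{\sigma}{\gamma}\Big\}\Big(D'+\sqrt{D'}\,(nD)^{1/4}\sqrt{\frac{\sigma+\delta}{\gamma}}\Big),
\end{equation}
both in expectation and with probability at least $1-e^{-D}$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:step}, the process $W_{i+1}^{-1}\exp\sum_{j\le i}(\kappa\eta\omega_j\mu_j/2-C\varepsilon^2)$ is a supermartingale. We have $W_1\ge e^{-2D}$, $W_{n+1}\le1$ and $n\varepsilon^2\le D$. Therefore
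\[
\E\exp\Big(\frac{\kappa\eta}{2}\sum_i\omega_i\mu_i\Big)\le e^{CD}.
\]
By the inequalities of Jensen and Markov, $\sum_i\omega_i\mu_i\le CD/(\kappa\eta)=CD'/\eta$ in both stated senses.

If $|\hat y_i-f^\star(x_i)|>8\rho$, then at least half of the weight lies on centers more than $8\rho$ from $f^\star(x_i)$. These centers are separated from $b^\star$, so $\omega_i\ge1/2$. By Lemma~\ref{lem:vote}(c), each round counted by $N(\gamma,\sigma)$ contributes at least $\frac1{16}\min\{1,\rho/\sigma\}$ to the sum. All other contributions are nonnegative. Finally, $D'/\eta\lesssim D'+\sqrt{D'}(nD)^{1/4}\sqrt{v/\rho}$.
\end{proof}

\begin{remark}
For a finite class, take $\delta=0$ and $D=D'=\max\{1,\log|\F|\}$. For $m\ge CD$, the number of mistakes is at most $m/2$ as soon as
\[
\frac\gamma\sigma\ge C\max\Big\{\Big(\frac{nD^3}{m^4}\Big)^{1/6},\Big(\frac{nD^3}{m^4}\Big)^{1/2}\Big\}.
\]
So the two rates of \citet{CV24} for a single mean persist for every finite class and against an adaptive adversary. The inputs $\gamma$ and $\sigma$ only specify the guarantee that is wanted. They impose no condition on the noise.
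\end{remark}

\section{NONPARAMETRIC REGRESSION}\label{sec:smooth}

In this section $\|\cdot\|$ is the maximum norm on $\R^d$. For $s>0$, let $\F_s$ be the class of continuous $f:[0,1]^d\to[-1,1]$ whose finite differences of order $\lfloor s\rfloor+1$ with step $t$ are bounded by $\|t\|^s$. This is a H\"older--Zygmund ball. For non-integer $s$ it is equivalent to the usual H\"older ball. We use the classical entropy bound
\begin{equation}\label{eq:entropy}
\mathcal H(\delta)\le C\delta^{-d/s}\qquad(0<\delta\le1);
\end{equation}
see \citet[Section 3.3]{ET96}. Let $N^\star(n,\gamma,\sigma)$ be the infimum over learners of the supremum of $\E N(\gamma,\sigma)$, over $f^\star\in\F_s$ and adversaries obeying Assumption~\ref{a:uni}. Throughout, $n^{-s/d}\le\gamma\le\gamma_0$ for a small constant $\gamma_0$.

\subsection{A Multiscale Hard Instance}

Let $a=K\gamma$, where the constant $K\ge1$ is fixed in Lemma~\ref{lem:overlap}. Put $h=a^{1/s}\le1$ and $H=h^{-d}\le n$. Fix a smooth $\chi:\R^d\to[0,1]$ that equals one on $[-1/2,1/2]^d$ and is supported in $(-1,1)^d$. With $h_j=2^{-j}h$ and independent $\xi_{j\ell}$ uniform on $[-1,1]$, draw the target
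\begin{equation}\label{eq:prior}
f(x)=c_1\sum_{j\ge0}h_j^s\sum_{\ell\in\mathbb Z^d}\xi_{j\ell}\,\chi(x/h_j-\ell).
\end{equation}
Level $j$ contributes at most $Cc_1h_j^s\min\{1,(\|t\|/h_j)^{\lfloor s\rfloor+1}\}$ to a difference with step $t$. These terms sum to at most $Cc_1\|t\|^s$. So for a small $c_1$, independent of $K$, we always have $f\in\F_s$ and $\|f\|_\infty\le a$.

The data depend on three more parameters $q$, $S$ and $r$. The covariates are i.i.d.\ uniform on $[0,1]^d$. Each index is independently a \emph{candidate} with probability $q$. Let $I$ be the set of candidates whose covariate is at distance at least $r$ from those of all earlier candidates. The noise is $\mathcal N(0,\sigma^2)$ on $I$ and $\mathcal N(0,S^2)$ elsewhere. When $r=0$, the variances are i.i.d.\ and independent of the covariates.

\subsection{Theoretical Guarantees}

We first show that two independent draws $f,f'$ from \eqref{eq:prior} rarely come close at many points. Put $u=f-f'$, and write $f\approx f'$ if $\vol\{x:|u(x)|\le2\gamma\}\ge1/2$. Define
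\[
G_t(z)=\frac1te^{-z^2/(4t^2)},\qquad J(z)=\int_{\|x\|\le1}\frac{dx}{z+\|x\|^s},\qquad \zeta=\frac{\max\{\sigma,r^s\}}{a}.
\]
Let $\Omega_k$ be the set of $k$-tuples in $[0,1]^d$ with pairwise distances at least $r$.

\begin{lemma}\label{lem:overlap}
There are constants $K,C\ge1$ and $c_2\in(0,1]$ such that for all $k\ge0$,
\[
\int_{\Omega_k}\E\Big[\one\{f\approx f'\}\prod_{l=1}^kG_\sigma(u(x_l))\Big]dx_1\cdots dx_k
\le e^{-c_2H}\prod_{l=0}^{k-1}\frac Ca\Big(1+\frac{lJ(\zeta)}H\Big).
\]
\end{lemma}

\begin{proof}
Fix $x_1,\dots,x_k$ and a nonnegative function $\Psi$ of $u(x_1),\dots,u(x_k)$. For a new point $x$, let $\varrho>0$ be the smaller of $h$ and the distance from $x$ to these points. Choose $j$ with $\varrho/4<h_j\le\varrho/2$, and choose $\ell$ with $\|x/h_j-\ell\|\le1/2$. The bump indexed by $(j,\ell)$ equals one at $x$ and vanishes at $x_1,\dots,x_k$.

Condition on $f'$ and on all coefficients of $f$ except $\xi_{j\ell}$. Then $\Psi$ is fixed, and $u(x)$ is uniform on an interval of length $2c_1h_j^s$. The conditional mean of $G_t(u(x))$ is thus at most $\min\{1/t,C/\varrho^s\}$. We integrate over the points $x$ at distance at least $r$ from $x_1,\dots,x_k$. The region where $\varrho=h$ contributes at most $C/a$. In the remaining region $\varrho\ge r$, and the points nearest to any given $x_l$ contribute at most $C\int_{\|x\|\le h}(\max\{t,r^s\}+\|x\|^s)^{-1}dx$. Therefore, for all $t>0$ and $r\ge0$,
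\begin{equation}\label{eq:onestep}
\int\E\big[\Psi\,G_t(u(x))\big]dx\le\frac{C_1}a\Big(1+\frac kHJ\Big(\frac{\max\{t,r^s\}}a\Big)\Big)\E\Psi ,
\end{equation}
where $C_1\ge1$ does not depend on $K$. We will also use the binomial series
\begin{equation}\label{eq:binom}
\sum_{k\ge0}\frac{z^k}{k!}\prod_{l=0}^{k-1}(\nu+l)=(1-z)^{-\nu}\qquad(0\le z<1,\ \nu>0).
\end{equation}

Set $K=8eC_1$, $J_1=J(1/K)$ and $Y=\frac{aH}{2C_1J_1}\int G_\gamma(u(x))\,dx$. Expand $e^Y$ in powers and apply \eqref{eq:onestep} repeatedly, with $t=\gamma$ and with $r$ replaced by zero. By \eqref{eq:binom} with $z=1/2$, we get $\E[\Psi e^Y]\le2^{H/J_1+k}\,\E\Psi$. If $f\approx f'$, then $\int G_\gamma(u)\ge1/(2e\gamma)$, so $Y\ge2H/J_1$. It follows that
\[
\E[\Psi\,\one\{f\approx f'\}]\le e^{-H/J_1}\,2^k\,\E\Psi .
\]
Now take $\Psi=\prod_lG_\sigma(u(x_l))$, and integrate out $x_k,\dots,x_1$ in turn using \eqref{eq:onestep} with $t=\sigma$. This proves the lemma with $C=2C_1$ and $c_2=\min\{1,1/J_1\}$.
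\end{proof}

The overlap bound implies that the target cannot be estimated, even from all $n$ samples at once.

\begin{lemma}\label{lem:hard}
For a small constant $c_3$, suppose that one of the following holds.
\begin{enumerate}
\item[(a)] $\sigma\le a$, $\ S=a\sqrt{4n/(c_2H)}$, and $q\le c_3(H/n)^{3/4}(1+J(\zeta))^{-1/2}$.
\item[(b)] $\sigma\ge a$, $\ r=0$, $\ q=\min\{1/2,\ c_3(H\sigma^2/(na^2))^{3/4}\}$, and $S=\sigma q^{-2/3}$.
\end{enumerate}
Then every estimator $\hat f$ based on $(x_i,y_i)_{i\le n}$ satisfies $\E\vol\{x:|\hat f(x)-f(x)|>\gamma\}\ge1/5$.
\end{lemma}

\begin{proof}
We may assume that $\hat f$ is deterministic. Say that it \emph{fits} $f$ if the volume in the statement is at most $1/4$. If $\hat f$ fits both $f$ and $f'$, then $f\approx f'$. Let $L_f$ be the density of the data given $f$ with respect to a reference law $\Prob_0$. By the Cauchy--Schwarz inequality,
\[
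\Prob(\hat f\text{ fits }f)^2=\big(\E_0\E_f[L_f\one\{\hat f\text{ fits }f\}]\big)^2
\le\E_{f,f'}\big[\one\{f\approx f'\}\,\E_0L_fL_{f'}\big]=:\mathcal E .
\]
We show that $\mathcal E\le e^{-c_2H/2}$. For small $\gamma_0$ this is at most $1/25$, which proves the lemma. Let $\phi_t$ be the $\mathcal N(0,t^2)$ density.

(a) Under $\Prob_0$, let the covariates be uniform and the labels be independent $\mathcal N(0,S^2)$ variables. Note that $S\ge a\ge\sigma$. Given the covariates, $L_f$ is an average over $I$, and $L_{f'}$ is an average over a conditionally independent copy $I'$. For fixed covariates and fixed $I,I'$, the integral over the labels is a product over $i$. Write $t=f(x_i)$ and $t'=f'(x_i)$.

If $i\notin I\cap I'$, one of the two standard deviations equals $S$ and the other is some $\nu\le S$. Up to exchanging $t$ and $t'$, the factor is
\[
\int\frac{\phi_S(y-t)\phi_\nu(y-t')}{\phi_S(y)}\,dy=\exp\Big(\frac{tt'}{S^2}-\frac{t^2(S^2-\nu^2)}{2S^4}\Big)\le e^{a^2/S^2}.
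\]
If $i\in I\cap I'$, the factor is
\[
\phi_{\sqrt2\sigma}(t-t')\int\frac{\phi_{\sigma/\sqrt2}(y-(t+t')/2)}{\phi_S(y)}\,dy\le CS\,G_\sigma(t-t').
\]
Given the covariates, $I\cap I'$ equals a specified set of size $k$ with probability at most $q^{2k}$. This probability is zero unless the covariates of the set lie in $\Omega_k$. There are at most $n^k/k!$ sets of size $k$. Lemma~\ref{lem:overlap} and \eqref{eq:binom} now give
\[
\mathcal E\le e^{na^2/S^2-c_2H}(1-z)^{-H/J(\zeta)},\qquad z=\frac{Cnq^2SJ(\zeta)}{aH}\le\frac{C'c_3^2J(\zeta)}{1+J(\zeta)} .
\]
We have $na^2/S^2=c_2H/4$. For small $c_3$ we have $z\le1/2$, and the last factor is at most $e^{2zH/J(\zeta)}\le e^{c_2H/4}$.

(b) Let $\Prob_0$ be the law of the data for the zero function. The noise density is $\varphi=(1-q)\phi_S+q\phi_\sigma\ge\phi_S/2$. For $|t|\le\sigma\le S$,
\begin{equation}\label{eq:chi}
\begin{split}
\int\frac{(\varphi(y-t)-\varphi(y))^2}{\varphi(y)}\,dy
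&\le4(e^{t^2/S^2}-1)+4q^2t^2\sup_{|z|\le\sigma}\int\frac{\phi_\sigma'(y-z)^2}{\phi_S(y)}\,dy\\
&\le Ct^2\Big(\frac1{S^2}+\frac{q^2S}{\sigma^3}\Big)=\frac{2Ct^2q^{4/3}}{\sigma^2}.
\end{split}
\end{equation}
Thus $\E_0L_f^2\le\exp(2Cna^2q^{4/3}/\sigma^2)\le e^{c_2H/2}$ for every $f$ in the support of the prior. The same bound holds for $\E_0L_fL_{f'}$. Apply Lemma~\ref{lem:overlap} with $k=0$.
\end{proof}

We can now determine the minimax number of mistakes.

\begin{theorem}\label{thm:smooth}
Let $s\ne d$, $\ n^{-s/d}\le\gamma\le\gamma_0$ and $\sigma>0$. With $D=\gamma^{-d/s}$,
\[
N^\star(n,\gamma,\sigma)\asymp
\begin{cases}
\min\big\{n,\ D^{3/4}n^{1/4}(\sigma/\gamma)^{3/2}\big\}, & \sigma\ge\gamma,\\[3pt]
D^{3/4}n^{1/4}, & \sigma\le\gamma,\ s<d,\\[3pt]
D^{3/4}n^{1/4}(\sigma/\gamma)^{\frac{s-d}{2s}}+D\,(n/D)^{\frac{d}{2(s+d)}}, & \sigma\le\gamma,\ s>d.
\end{cases}
\]
The lower bound holds with i.i.d.\ uniform covariates and Gaussian noise. For $s=d$, the first line still holds, and the second holds up to a factor $\sqrt{\log n}$.
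\end{theorem}

\begin{proof}
Let $z_0=(D/n)^{s/(2s+2d)}\le1$. A direct calculation gives
\begin{equation}\label{eq:z0}
D^{3/4}n^{1/4}z_0^{(s-d)/(2s)}=Dz_0^{-d/s}=D(n/D)^{d/(2s+2d)} .
\end{equation}

\emph{Upper bound.} Apply Theorem~\ref{thm:general} and \eqref{eq:entropy}. The choice $\delta=\gamma/8$ gives the first two lines for every $s$, since $D\le n$ and $N\le n$. For the third line take $\delta=z\gamma/8$ with $z=\max\{\sigma/\gamma,z_0\}$. Then \eqref{eq:general} is of order $Dz^{-d/s}+D^{3/4}n^{1/4}z^{(s-d)/(2s)}$, and \eqref{eq:z0} finishes the bound.

\emph{Lower bound.} Take parameters allowed by Lemma~\ref{lem:hard} that also satisfy $nq(2r)^d\le1/10$. The learner's prediction rule in round $i$ is an estimator of $f$. It therefore errs by more than $\gamma$ on a set of expected volume at least $1/5$. The points within distance $r$ of an earlier candidate have expected volume at most $1/10$. The covariate $x_i$ and the candidacy of $i$ are independent of each other, of $f$, and of the past. So round $i$ is counted by $N(\gamma,\sigma)$ with probability at least $q/10$. Averaging over $f$ gives $N^\star\ge nq/10$.

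It remains to choose the parameters. Recall that $a\asymp\gamma$ and $H\asymp D$. For $\sigma\ge a$, case (b) of Lemma~\ref{lem:hard} gives the first line. For $\sigma\le a$ we use case (a). When $0<\zeta\le1$,
\[
J(\zeta)\lesssim1\ \ (s<d),\qquad J(\zeta)\lesssim\log(2/\zeta)\ \ (s=d),\qquad J(\zeta)\lesssim\zeta^{-(s-d)/s}\ \ (s>d).
\]
For $s\ne d$ we may thus take $q=c_4(H/n)^{3/4}\zeta^{(s-d)_+/(2s)}$ with a small constant $c_4$. The choice $r=0$ gives $\zeta=\sigma/a$. This proves the second line, the first term of the third line, and the first line in the remaining range $\gamma\le\sigma\le a$.

By \eqref{eq:z0}, the second term of the third line is the larger one only if $\sigma/\gamma<z_0$. In that case take $r^s=az_0$. Then $\zeta=z_0$, and \eqref{eq:z0} gives $nq\asymp c_4Dz_0^{-d/s}$, which is the required order. Also $r^d=z_0^{d/s}/H$, so $nq(2r)^d\le Cc_4\le1/10$.

Finally let $s=d$. If $\gamma\le\sigma\le a$, take $r=0$, so that $J(\zeta)\lesssim1$. If $\sigma\le\gamma$, take $(2r)^d=1/(10n)$, so that $J(\zeta)\lesssim\log n$. In both cases use the largest $q$ allowed in (a).
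\end{proof}

\begin{remark}
Fix $\gamma$ and let $\sigma\to0$. If the clean rounds were announced, the halving algorithm on a net would make $O(D)$ mistakes on them, whatever the value of $n$. When they are hidden, the number of mistakes grows like $n^{1/4}$ for every $s<d$, and like $n^{d/(2s+2d)}$ for $s>d$. As $s\to\infty$, the exponents in the third line tend to those of the finite-class bound $D+D^{3/4}n^{1/4}\sqrt{\sigma/\gamma}$.
\end{remark}

We now return to the subset-of-signals model of \citet{LY20}. Let the $x_i$ be i.i.d.\ uniform, and let the $\epsilon_i\sim\mathcal N(0,\sigma_i^2)$ be independent of them and of each other. The numbers $\sigma_i>0$ are fixed and unknown, and at least $m\ge1$ of them are at most $\sigma$. Let $R^\star$ be the infimum of those $\gamma$ for which some estimator guarantees $\Prob(|\hat f(x)-f^\star(x)|>\gamma)\le1/10$ at a fresh uniform point $x$, for all $f^\star\in\F_s$ and all such variances.

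\begin{corollary}\label{cor:sos}
Let $s\ne d$ and $m\le cn$. If $s>d$, assume also that $\sigma\ge Cm^{-s/d}$. Put $n_e=m^{4/3}/n^{1/3}$. Then $R^\star\asymp\min\{1,\gamma_\star\}$, where
\[
\gamma_\star=
\begin{cases}
(\sigma^2/n_e)^{s/(2s+d)}, & \sigma\ge n_e^{-s/d},\\[2pt]
n_e^{-s/d}, & \sigma\le n_e^{-s/d},\ s<d,\\[2pt]
(\sigma^{2-2d/s}/n_e^3)^{s/(2s+d)}, & \sigma\le n_e^{-s/d},\ s>d.
\end{cases}
\]
\end{corollary}

\begin{proof}
Let $M(\gamma)=\gamma^{-3d/(4s)}n^{1/4}\Phi(\sigma/\gamma)$, where $\Phi(z)=z^{3/2}$ for $z\ge1$ and $\Phi(z)=z^{(s-d)_+/(2s)}$ for $z\le1$. Then $M(\gamma_\star)=m$ and $\gamma_\star\ge m^{-s/d}$. Also $M(L\gamma)\le L^{-3d/(4s)}M(\gamma)$ for $L\ge1$. We take $L$ to be a large constant.

For the upper bound let $\gamma=L\gamma_\star$. If $\gamma\ge1$, use $\hat f=0$. Otherwise run Algorithm~\ref{alg:vote} on the data in random order. Use $\delta=\sigma/8$ if $s>d$ and $\sigma\le\gamma$, and use $\delta=\gamma/8$ otherwise. Theorem~\ref{thm:general} gives $\E N\lesssim M(\gamma)+\sigma^{-d/s}$ in the first case and $\E N\lesssim M(\gamma)$ in the second. Hence $\E N\le m/2500$ when $L$ and $C$ are large.

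Output the prediction rule of a uniformly chosen round among the first $\lceil n/100\rceil$. Mark $m$ samples with $\sigma_i\le\sigma$. By Markov's inequality, at least $m/2$ of them are still unused at that round with probability at least $0.98$. On this event the round is marked with conditional probability at least $m/(2n)$, independently of its covariate. So the failure probability is at most $0.02+200\,\E N/m\le1/10$.

For the lower bound let $\gamma=\min\{\gamma_\star/L,\gamma_0\}$, which is at least $n^{-s/d}$ for small $c$. Use the instance with $r=0$ from the proof of Theorem~\ref{thm:smooth}. It has $nq\gtrsim\min\{n,M(\gamma)\}$, so $nq\ge100m$ for large $L$ and small $c$. Its variances are independent of the covariates, and $|I|\ge m$ with probability at least $0.99$. By Lemma~\ref{lem:hard}, every estimator fails with probability at least $0.19$ on some admissible instance.
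\end{proof}

\begin{remark}
The first line is the classical nonparametric rate for $n_e$ samples. An oracle that knows the signals has $m$ samples. The error $\sqrt n/m$ of median-type estimators of a mean \citep{LY20} corresponds to only $m^2/n$. The condition $\sigma\ge Cm^{-s/d}$ excludes the range where even the oracle is limited by interpolation error. Theorem~\ref{thm:smooth} covers that range, but there its hard instance has variances that depend on the covariates.
\end{remark}

\section{LINEAR REGRESSION}\label{sec:linear}

We keep the sequential protocol and take $f^\star(x)=x^\top\beta^\star$ on $\R^d$. Auxiliary symbols are defined afresh in this section.

\begin{assumption}\label{a:lin}
The noise in round $i$ is $\mathcal N(0,\sigma_i^2)$, with $\sigma_i$ chosen by the adversary. Moreover $\|\beta^\star\|_2\le1$ and $0<\|x_i\|_2\le\Delta\sigma_i$ for a known $\Delta\ge1$.
\end{assumption}

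There is no upper bound on the variances. The range $\Delta$ enters only through $D=d\log(1+n\Delta^2)$.

\subsection{Softly Trimmed Newton Algorithm}

We replace the weights on a net by an ellipsoid. Its width in the direction of $x_i$ sets the trimming level for round $i$. Given $\tau\in[\sqrt{D/n},1]$ and a small absolute constant $c_0\le1/4$, let
\[
\lambda=\Big(\frac D{n\tau^2}\Big)^{1/4},\qquad \eta=c_0\tau^2\lambda,\qquad
\psi(u)=\frac u{1+u^2}+\frac{\lambda u}{\sqrt{1+u^2}} .
\]
The two terms of $\psi$ are smooth versions of the trimmed and untrimmed votes. Since $|\eta\psi'|\le1/2$, the matrices in Algorithm~\ref{alg:newton} stay positive definite. Rank-one updates of their inverses take $O(d^2)$ operations per round.

\begin{algorithm}[h]
\caption{Softly Trimmed Newton}\label{alg:newton}
\begin{algorithmic}[1]
\STATE $\beta_1\leftarrow0$, $\ P_1\leftarrow(\eta/\lambda)I_d$
\FOR{$i=1,\dots,n$}
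\STATE Predict $\hat y_i=x_i^\top\beta_i$, and observe $y_i$.
\STATE $w_i\leftarrow(x_i^\top P_i^{-1}x_i)^{1/2}$, $\ u_i\leftarrow(y_i-\hat y_i)/w_i$
\STATE $P_{i+1}\leftarrow P_i+\eta\psi'(u_i)\,x_ix_i^\top/w_i^2$
\STATE $\beta_{i+1}\leftarrow\beta_i+\eta\psi(u_i)\,P_{i+1}^{-1}x_i/w_i$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Theoretical Guarantees}

\begin{lemma}\label{lem:psi}
Let $u\sim\mathcal N(t,\nu^2)$. Put $p=(1+\nu^2)^{-1/2}$, $\ a=t\,\E\psi(u)$ and $b=p^2+\lambda p$. Then $a\ge0$, and
\begin{align*}
&\text{(i)}\ \ t^2\,\E\psi'(u)\le a, &&\text{(ii)}\ \ b\le C(\E\psi'(u)+Ca),\\
&\text{(iii)}\ \ \E[\psi(u)^2+\psi'(u)^2]\le C(b+\lambda^3)/\lambda, &&\text{(iv)}\ \ \min\{\tau^2,t^2/\nu^2\}\le C(a+\tau^2b).
\end{align*}
\end{lemma}

\begin{proof}
We have $\psi(u)=\int_0^\infty ue^{-zu^2/2}\,e^{-z/2}\big(\frac12+\frac{\lambda}{\sqrt{2\pi z}}\big)dz$. Put
\[
\tilde z=\frac z{1+z\nu^2},\qquad \omega(dz)=\frac{e^{-z/2}}{(1+z\nu^2)^{3/2}}\Big(\frac12+\frac\lambda{\sqrt{2\pi z}}\Big)dz .
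\]
Gaussian integration, followed by differentiation in $t$, gives
\[
\E\psi(u)=t\int e^{-\tilde zt^2/2}\,\omega(dz),\qquad \E\psi'(u)=\int(1-\tilde zt^2)e^{-\tilde zt^2/2}\,\omega(dz).
\]
This proves $a\ge0$ and (i). Let $k=(1+\nu^2+t^2)^{-1/2}$. Restricting the integrals to $z\le p^2$ and to $z\le k^2$, respectively, shows that
\begin{equation}\label{eq:alow}
\int\omega(dz)\ge cb,\qquad a\ge ct^2(k^2+\lambda k)\ge c'\min\{1,t^2\}\,b .
\end{equation}
In the other direction, $\int(1+z)\,\omega(dz)\le C\int_0^\infty(1+z/p^2)^{-3/2}(1+\lambda z^{-1/2})\,dz\le Cb$. For $y\ge0$ we have $1-(1-y)e^{-y/2}\le2\min\{1,y\}$. Hence $\E\psi'(u)\ge cb-C\min\{1,t^2\}b$, and (ii) follows from \eqref{eq:alow}.

For (iii), note that $\psi(u)^2+\psi'(u)^2\le6/(1+u^2)+2\lambda^2$. The density of $u$ is at most $1/\nu$, so $\E(1+u^2)^{-1}\le Cp\le Cb/\lambda$.

For (iv), if $\nu\le1$ then $b\ge1/2$. If $\nu>1$, then \eqref{eq:alow} gives $a\ge ct^2/(2\nu^2+t^2)$.
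\end{proof}

\begin{theorem}\label{thm:linear}
Under Assumption~\ref{a:lin}, for every adversary, Algorithm~\ref{alg:newton} satisfies
\[
\E\sum_{i=1}^n\min\Big\{\tau^2,\frac{(\hat y_i-x_i^\top\beta^\star)^2}{\sigma_i^2}\Big\}\le C\,\tau^{1/2}D^{3/4}n^{1/4}.
\]
In particular, the expected number of rounds with $|\hat y_i-x_i^\top\beta^\star|>\tau\sigma_i$ is at most $C\tau^{-3/2}D^{3/4}n^{1/4}$.
\end{theorem}

\begin{proof}
Conditionally, $u_i\sim\mathcal N(t_i,\nu_i^2)$ with $t_i=x_i^\top(\beta^\star-\beta_i)/w_i$ and $\nu_i=\sigma_i/w_i$. Define $p_i,a_i,b_i$ as in Lemma~\ref{lem:psi}. Let $A=\E\sum_ia_i$ and $B=\E\sum_ib_i\le2n$. By (iv), it suffices to bound $A+\tau^2B$. We use one potential for each term.

First let $Q_i=(\beta^\star-\beta_i)^\top P_i(\beta^\star-\beta_i)$. Expanding the update gives
\[
Q_{i+1}=Q_i+\eta\psi'(u_i)t_i^2-2\eta\psi(u_i)t_i+\frac{\eta^2\psi(u_i)^2}{1+\eta\psi'(u_i)} .
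\]
Since $t_i^2\le Q_i$, each $Q_i$ is bounded. By (i) and (iii), $\E_iQ_{i+1}\le Q_i-\eta a_i+C\eta^2(b_i+\lambda^3)/\lambda$. Summing, and using $Q_1\le\eta/\lambda$ and $Q_{n+1}\ge0$, we get
\begin{equation}\label{eq:A}
A\le1/\lambda+Cc_0\tau^2(B+n\lambda^3).
\end{equation}

Next let $M=n\Delta^2P_1$ and $\Lambda_i=\log\det(P_i+M)-\log\det P_i\ge0$, so that $\Lambda_1=D$. Put $h_i=x_i^\top(P_i+M)^{-1}x_i/w_i^2\in[0,1]$. The matrix determinant lemma gives
\[
\Lambda_i-\Lambda_{i+1}=\log(1+\eta\psi'(u_i))-\log(1+\eta h_i\psi'(u_i))\ge\eta(1-h_i)\psi'(u_i)-\eta^2\psi'(u_i)^2 .
\]
Summing and applying (ii) and (iii), we obtain
\[
\E\sum_i(1-h_i)b_i\le C\big(D/\eta+A+c_0(B+n\lambda^3)\big).
\]
For the remaining part of $B$, note that $h_ip_i^2\le x_i^\top M^{-1}x_i/\sigma_i^2\le\lambda/(\eta n)$. Since $b_i\le2p_i^2/\lambda+\lambda^3$, this gives $\sum_ih_ib_i\le2/\eta+n\lambda^3$. Therefore
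\begin{equation}\label{eq:B}
B\le C\big(D/\eta+n\lambda^3+A+c_0B\big).
\end{equation}
The constants in \eqref{eq:A} and \eqref{eq:B} do not depend on $c_0$. For small $c_0$, the two inequalities imply $B\lesssim D/\eta+n\lambda^3$. Then $A+\tau^2B\lesssim D/\lambda+\tau^2n\lambda^3=2\tau^{1/2}D^{3/4}n^{1/4}$.
\end{proof}

\begin{remark}
The exponents cannot be improved. Let $n\ge d$, $\gamma=1/(2\sqrt d)$ and $\sigma=\gamma/\tau$, with $\tau\le1/2$ and $\Delta\ge1/\sigma$. Draw $\beta^\star$ uniformly from $\{\pm2\gamma\}^d$, and let the covariates cycle through the basis vectors. Use the noise mixture in \eqref{eq:chi} with $q=c\,(d/(n\tau^2))^{3/4}$. By \eqref{eq:chi}, changing one sign of $\beta^\star$ moves the law of the data by at most $1/2$ in total variation. Hence every learner has $\Omega(nq)=\Omega(\tau^{-3/2}d^{3/4}n^{1/4})$ rounds with error above $\tau\sigma_i$, in expectation.
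\end{remark}

\begin{remark}\label{rem:cs}
\citet{YL20} assume that every large subset of the design is well conditioned, and their error does not decrease with $n$. \citet{CS26} assume i.i.d.\ well-conditioned sub-Gaussian covariates that are independent of the noise. With $m\gg d^{3/4}n^{1/4}$ labels of variance at most one, they reach parameter error $(nd^3/m^4)^{1/6}$ times the fifth power of a logarithm. Taking $\tau=(nD^3/m^4)^{1/6}$ in Theorem~\ref{thm:linear} gives prediction error $\tau\sigma_i$ on all but $O(m)$ rounds in expectation, with no distributional assumption on the covariates.

Their result is stronger in other respects: it covers symmetric unimodal noise, holds with high probability, and adapts to $m$. They also give statistical-query evidence that the range $m\ll d^{3/4}n^{1/4}$ is computationally hard. This suggests that the additional gain of Theorem~\ref{thm:general} for $\sigma\ll\gamma$ is not efficiently attainable in high dimension.
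\end{remark}

\end{document}
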